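# A Short Proof of Linear Convergence of the ADMM/Douglas–Rachford Algorithms without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspelmeier, Charitha and Luke showed that the alternating directions method of multipliers and the associated Douglas–Rachford iteration converge locally linearly under a coercivity condition at a fixed point. They verified the condition for convex piecewise linear-quadratic objectives when the fixed point is unique in an invariant affine subspace. We give a short, self-contained proof of these results. It needs no polyhedral calculus, no error bound of Hoffman or Robinson type, and no criterion for metric subregularity. The only structure it uses is that the graph of the Douglas–Rachford operator is a finite union of convex sets, which can be read off from directional derivatives. The same argument gives Q-linear convergence from every starting point, with no uniqueness assumption.

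**2010 Mathematics Subject Classification:** Primary 90C25, 49J52; Secondary 47H09, 65K05.

**Keywords:** ADMM, Douglas–Rachford, Fejér monotonicity, metric subregularity, piecewise linear-quadratic, linear convergence.

## 1 Introduction

The alternating directions method of multipliers (ADMM) is the Douglas–Rachford algorithm applied to a dual problem [7, 5], so a rate for either method gives a rate for the other. Lions and Mercier [12] obtained a linear rate from strong monotonicity and Lipschitz continuity. Aspelmeier, Charitha and Luke [1] replaced these assumptions by a coercivity condition [1, Theorem 2.3], and established that condition for piecewise linear-quadratic objectives with a relatively isolated fixed point [1, Theorem 2.7]. We reprove both theorems, under the same numbers.

The proofs known to us in the piecewise linear-quadratic case have two stages. The first shows that the relevant mapping is polyhedral. In [1] this rests on the theorems that conjugation preserves convex piecewise linear-quadratic functions and that their subdifferentials are polyhedral [16, Theorem 11.14 and Proposition 12.30]. The second stage turns polyhedrality into a rate. For this, [1] uses criteria for strong metric subregularity [4, Section 3I], while [18, 8, 13, 17] use error bounds descending from Hoffman [10] and Robinson [14]. The latter works need no isolated fixed point, and [17] obtains Q-linear convergence.

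The closest argument to ours is due to Lins [11, Theorem 4.2], who handles the second stage without an error bound. He observes that a piecewise affine nonexpansive map is positively homogeneous near a fixed point, proves that the basin of attraction is closed, and obtains uniform attraction from an open cover. The result is a contraction over an unspecified number of steps, for a general class of metrics. It presupposes the first stage, and it does not give the one-step rate in terms of a subregularity constant that is asserted in [1].

We shorten both stages. In the first, we prove only that the pieces of the graph are *convex*, which takes one paragraph and involves no conjugates or normal cones (Lemma 2.5). In the second, we take from Lins the idea of rescaling to a sphere, but apply it to a single step on an explicit set. The rate is then given by the maximum of one continuous function on one compact set (Theorem 1.4). The contribution is this proof; we claim no new convergence rate.

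### 1.1 Notation and definitions

Throughout, $U$ and $V$ are Euclidean spaces and $\mathbb B$ is the closed unit ball. We write $\operatorname{gph}$ for the graph of a mapping, $\operatorname{Fix}T$ for the fixed points of $T$, and $\mathcal J_\Phi:=(\operatorname{Id}+\Phi)^{-1}$ for the resolvent of $\Phi$. A sequence converges *linearly with rate* $\rho<1$ if its distance to the limit is at most a constant times $\rho^k$. It converges *Q-linearly* if each step multiplies that distance by at most $\rho$.

We use the following textbook facts [2, 16] about a proper, lower semicontinuous (lsc), convex function $f$ with conjugate $f^*$.

- **(F1)** The subdifferential $\partial f$ is monotone, has closed graph, and satisfies $(\partial f)^{-1}=\partial f^*$. For $\eta>0$ the resolvent $\mathcal J_{\eta\partial f}$ is single-valued and everywhere defined.
- **(F2)** If $h$ is convex and differentiable, then $u$ minimizes $f+h$ if and only if $-\nabla h(u)\in\partial f(u)$. If $h$ is strongly convex, a minimizer exists.
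- **(F3)** For $u\in\operatorname{dom}f$, one has $g\in\partial f(u)$ if and only if $\langle g,d\rangle\le f'(u;d)$ for all $d$, where $f'(u;d):=\lim_{s\downarrow0}(f(u+sd)-f(u))/s$.
- **(F4)** If $f$ is strongly convex with constant $\mu$ on a convex set $\mathcal O$, then $\langle g-g',u-u'\rangle\ge\mu\|u-u'\|^2$ whenever $u,u'\in\mathcal O$, $g\in\partial f(u)$ and $g'\in\partial f(u')$.

We call $\partial f$ *$\beta$-inverse strongly monotone on $\mathcal O$* if $\langle g-g',u-u'\rangle\ge\beta\|g-g'\|^2$ for all such $u,u',g,g'$.

**Definition 1.1** (piecewise linear-quadratic functions). A function $f$ is *piecewise linear-quadratic* if $\operatorname{dom}f$ is a finite union of closed convex polyhedra $P_i$, on each of which $f$ agrees with a polynomial $q_i$ of degree at most two.

**Definition 1.2** (piecewise convex sets). A set is *piecewise convex* if it is a finite union of convex sets, which need not be closed.

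Finite intersections, linear images and linear preimages of piecewise convex sets are piecewise convex, because these operations preserve convexity and distribute over unions.

### 1.2 Preparatory abstract results

A mapping $T:V\to V$ is *quasi-firmly nonexpansive* if $\operatorname{Fix}T\ne\emptyset$ and

$$
\|Tx-z\|^2+\|x-Tx\|^2\le\|x-z\|^2\qquad\forall x\in V,\ \forall z\in\operatorname{Fix}T. \tag{1.1}
$$

For $\bar x\in\operatorname{Fix}T$ define

$$
N(\bar x):=\{x\in V \mid \|x-z\|\ge\|\bar x-z\|\ \text{ for all } z\in\operatorname{Fix}T\}.
$$

The first lemma is the standard argument for Fejér monotone sequences [2, Chapter 5].

**Lemma 1.3** (convergence). *Let $T$ be continuous and quasi-firmly nonexpansive. Every sequence $x^{k+1}=Tx^k$ converges to some $\bar x\in\operatorname{Fix}T$, and all its terms lie in $N(\bar x)$.*

*Proof.* By (1.1), $\|x^k-z\|$ is nonincreasing for each $z\in\operatorname{Fix}T$, and $\sum_k\|x^k-Tx^k\|^2<\infty$. So the sequence has a cluster point $\bar x$, which is fixed by continuity. Taking $z=\bar x$ shows that $x^k\to\bar x$. Each $\|x^k-z\|$ therefore decreases to $\|\bar x-z\|$. $\square$

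The next theorem supplies the error bound. Its proof begins by discarding the pieces that miss the reference point, as in [14] and [11].

**Theorem 1.4** (radial error bound). *Let $T:V\to V$ be continuous with piecewise convex graph. Let $S\subset V$ be a closed set such that $S\cap\operatorname{Fix}T=\{\bar x\}$ and*

$$
\bar x+s(x-\bar x)\in S\qquad\forall x\in S,\ \forall s\ge1. \tag{1.2}
$$

*Then for every $R>0$ there is a $c\ge1$ such that*

$$
\|x-\bar x\|\le c\,\|x-Tx\|\qquad\forall x\in S\cap(\bar x+R\mathbb B). \tag{1.3}
$$

*Proof.* Translate so that $\bar x=0$. Since $\operatorname{gph}T$ is closed, we may replace its convex pieces by their closures. The pieces that miss $(0,0)$ are then at a positive distance from it. By continuity there is an $r\in(0,R]$ such that, for $\|y\|\le r$, the points $(y,Ty)$ and $(0,0)$ lie in a common piece. That piece contains the segment between them, so

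$$
T(ty)=t\,Ty\qquad\text{for }\|y\|\le r,\ t\in[0,1]. \tag{1.4}
$$

The ratio $\varphi(x):=\|x\|/\|x-Tx\|$ is continuous on $S\setminus\{0\}$. It is therefore bounded by some $c\ge1$ on the compact set $\{x\in S\mid r\le\|x\|\le R\}$. If $x\in S$ and $0<\|x\|<r$, then $y:=rx/\|x\|$ belongs to this set by (1.2), and $\varphi(x)=\varphi(y)\le c$ by (1.4). $\square$

If $T$ is also quasi-firmly nonexpansive, then (1.1) shows that every $x$ satisfying the inequality in (1.3) satisfies

$$
\|Tx-\bar x\|\le\sqrt{1-c^{-2}}\;\|x-\bar x\|. \tag{1.5}
$$

**Corollary 1.5** (piecewise convexity implies linear convergence). *Let $T$ be continuous and quasi-firmly nonexpansive, with piecewise convex graph. Then every sequence $x^{k+1}=Tx^k$ converges Q-linearly to a fixed point.*

*Proof.* Let $\bar x$ be the limit given by Lemma 1.3, and take $S=N(\bar x)$. This set is closed and contains $\bar x$. A fixed point $z\in S$ satisfies $0=\|z-z\|\ge\|\bar x-z\|$, so $z=\bar x$.

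To check (1.2), suppose that $x=(1-t)\bar x+ty\in S$ with $0<t\le1$. For every $z\in\operatorname{Fix}T$,

$$
\|\bar x-z\|\le\|x-z\|\le(1-t)\|\bar x-z\|+t\|y-z\|,
$$

and hence $y\in S$. For $R>\|x^0-\bar x\|$ all iterates lie in $S\cap(\bar x+R\mathbb B)$, so (1.3) and (1.5) apply at every step. $\square$

**Remark 1.6** (on $N(\bar x)$). If $\operatorname{Fix}T$ is an affine subspace, then $N(\bar x)$ is its orthogonal complement through $\bar x$. In general, $N(\bar x)$ does the work of the invariant affine subspace assumed in [1], and it is always available. It reflects the known fact that Fejér monotone sequences approach their limits from normal directions [15, 3].

## 2 Linear Convergence of Douglas–Rachford/ADMM

Let $J:U\to(-\infty,+\infty]$ and $H:V\to(-\infty,+\infty]$ be proper, lsc and convex, let $A:U\to V$ be linear, and fix $\eta>0$. The primal and dual problems are

$$
\underset{u\in U}{\text{minimize}}\ \ J(u)+H(Au), \tag{$\mathcal P$}
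$$

$$
\underset{b\in V}{\text{minimize}}\ \ J^*(-A^Tb)+H^*(b). \tag{$\mathcal D$}
$$

> **Algorithm 2.1 (ADMM).**
>
> **Initialization.** Choose $(v^0,b^0)$ with $b^0\in\partial H(v^0)$.
>
> **General step** ($k=0,1,\dots$).
>
> $$u^{k+1}\in\operatorname{argmin}_u\big\{J(u)+\langle b^k,Au\rangle+\tfrac\eta2\|Au-v^k\|^2\big\}, \tag{2.1a}$$
>
> $$v^{k+1}=\operatorname{argmin}_v\big\{H(v)-\langle b^k,v\rangle+\tfrac\eta2\|Au^{k+1}-v\|^2\big\}, \tag{2.1b}$$
>
> $$b^{k+1}=b^k+\eta(Au^{k+1}-v^{k+1}). \tag{2.1c}$$

Put $B:=\partial(J^*\circ(-A^T))$ and $D:=\partial H^*$. The Douglas–Rachford operator is

$$
T:=\mathcal J_{\eta B}(2\mathcal J_{\eta D}-\operatorname{Id})+\operatorname{Id}-\mathcal J_{\eta D}. \tag{2.2}
$$

The following two assumptions hold throughout this section. Both are among the hypotheses of each of the two theorems of [1].

- **(A1)** The inclusion $0\in(B+D)(b)$ has a solution.
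- **(A2)** Either $A$ is injective or $J$ is piecewise linear-quadratic.

By (A1), $J^*\circ(-A^T)$ is proper, so $T$ is defined on all of $V$. Assumption (A2) serves only to make (2.1a) solvable for every pair $(v^k,b^k)$. For injective $A$ this is (F2); the other case is proved in the Appendix.

We describe both algorithms through the set

$$
\Gamma:=\big\{(u,v,b,p)\ \big|\ b\in\partial H(v),\ \ -A^Tp\in\partial J(u),\ \ p=b+\eta(Au-v)\big\}.
$$

The next two propositions are classical in substance [12, 7, 5].

**Proposition 2.1** (parametrization of the Douglas–Rachford operator). *We have*

$$
\operatorname{gph}T=\{(b+\eta v,\ b+\eta Au)\mid(u,v,b,p)\in\Gamma\}, \tag{2.3}
$$

*and $b=\mathcal J_{\eta D}x$ for $x=b+\eta v$. If $\Delta$ denotes the difference between quantities belonging to two elements of $\Gamma$, then*

$$
\|\Delta Tx\|^2+\|\Delta x-\Delta Tx\|^2+2\eta\langle\Delta b,\Delta v\rangle\le\|\Delta x\|^2,\qquad\langle\Delta b,\Delta v\rangle\ge0. \tag{2.4}
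$$

*In particular, $T$ is continuous and quasi-firmly nonexpansive.*

*Proof.* Let $(u,v,b,p)\in\Gamma$ and $x=b+\eta v$. By (F1), $v\in Db$, so $b=\mathcal J_{\eta D}x$. Also $u\in\partial J^*(-A^Tp)$, which gives $-Au\in Bp$ by the subgradient inequality. Since $p-\eta Au=2b-x$, it follows that $p=\mathcal J_{\eta B}(2b-x)$. Hence $Tx=p+x-b=b+\eta Au$.

Conversely, given $x$, set $b=\mathcal J_{\eta D}x$ and $v=(x-b)/\eta$. Let $u$ solve (2.1a) with data $(v,b)$, and set $p=b+\eta(Au-v)$. Then $(u,v,b,p)\in\Gamma$ by (F1) and (F2). This proves (2.3).

Next, $x-Tx=\eta(v-Au)$, so

$$
\langle\Delta Tx,\Delta x-\Delta Tx\rangle
=\eta\langle\Delta b+\eta A\Delta u,\ \Delta v-A\Delta u\rangle
=\eta\langle\Delta b,\Delta v\rangle+\eta\langle-A^T\Delta p,\Delta u\rangle .
$$

The last two terms are nonnegative by monotonicity of $\partial H$ and $\partial J$. Expanding $\|\Delta Tx+(\Delta x-\Delta Tx)\|^2$ gives (2.4).

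Finally, (A1) provides $b,v$ with $v\in Db$ and $-v\in Bb$. Then $\mathcal J_{\eta D}(b+\eta v)=b=\mathcal J_{\eta B}(b-\eta v)$, so $b+\eta v\in\operatorname{Fix}T$. $\square$

**Proposition 2.2** (convergence of ADMM). *For the iterates of Algorithm 2.1, the points $x^k:=b^k+\eta v^k$ satisfy $x^{k+1}=Tx^k$ and converge to some $\bar x\in\operatorname{Fix}T$. Let $\bar b=\mathcal J_{\eta D}\bar x$ and $\bar v=(\bar x-\bar b)/\eta\in D\bar b$. Then $\bar b$ solves $(\mathcal D)$, $\bar v=A\bar u$ for a solution $\bar u$ of $(\mathcal P)$, and*

$$
\|b^k-\bar b\|^2+\eta^2\|v^k-\bar v\|^2\le\|x^k-\bar x\|^2,\qquad
\eta\|A(u^{k+1}-\bar u)\|\le2\|x^k-\bar x\|. \tag{2.5}
$$

*Thus any linear rate for $(x^k)$ passes to $(b^k,v^k)$ and $(Au^k)$. If $A$ is injective, then $u^k\to\bar u$ with that rate as well.*

*Proof.* Suppose that $b^k\in\partial H(v^k)$. By (F2), step (2.1a) says that $(u^{k+1},v^k,b^k,p)\in\Gamma$ for the appropriate $p$, so $Tx^k=b^k+\eta Au^{k+1}$. Steps (2.1b) and (2.1c) say that $b^{k+1}\in\partial H(v^{k+1})$ and $x^{k+1}=b^k+\eta Au^{k+1}$. Induction gives $x^{k+1}=Tx^k$, and Lemma 1.3 gives convergence.

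Choose $(\bar u,\bar v,\bar b,\bar p)\in\Gamma$ representing $(\bar x,\bar x)$ in (2.3). Then $A\bar u=\bar v$ and $\bar p=\bar b$, so

$$
-A^T\bar b\in\partial J(\bar u),\qquad\bar b\in\partial H(A\bar u).
$$

Adding the two subgradient inequalities shows that $\bar u$ solves $(\mathcal P)$. In the same way, $-\bar v\in B\bar b$ and $\bar v\in D\bar b$ show that $\bar b$ solves $(\mathcal D)$.

The estimates (2.5) follow from (2.4), since $\Delta x=\Delta b+\eta\Delta v$ with $\langle\Delta b,\Delta v\rangle\ge0$, and $\eta A\Delta u=\Delta Tx-\Delta b$. $\square$

It remains to find rates for $(x^k)$. The constant in part (i) of the first theorem is that of [12], and part (ii) follows the argument of [9, Lemma 3.1].

**Theorem 2.3** (local linear convergence I). *Let $\hat x\in\operatorname{Fix}T$ and $\hat v:=(\hat x-\mathcal J_{\eta D}\hat x)/\eta$.*

*(i) Let $\mathcal O$ be a convex neighborhood of $\hat v$ on which $H$ is strongly convex with constant $\mu>0$ and $\partial H$ is $\beta$-inverse strongly monotone with $\beta>0$. Suppose that all $v^k$ lie in $\mathcal O$, as they do when $x^0$ is close enough to $\hat x$. Then $x^k\to\hat x$ Q-linearly with rate*

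$$
K=\Big(1-\frac{2\eta\beta\mu^2}{(\mu+\eta)^2}\Big)^{1/2}.
$$

*(ii) Let $W\ni\hat x$ be an affine subspace with $T(W)\subset W$, and let $\mathcal O$ be a neighborhood of $\hat x$ such that, for some $\kappa\in(0,1]$,*

$$
\|x-Tx\|\ge\sqrt\kappa\,\operatorname{dist}(x,\operatorname{Fix}T)\qquad\forall x\in\mathcal O\cap W.
$$

*Suppose that all $x^k$ lie in $\mathcal O\cap W$, as they do when $x^0\in W$ is close enough to $\hat x$. Then $x^k\to\bar x\in\operatorname{Fix}T\cap W$ linearly with rate $\sqrt{1-\kappa}$.*

*In both cases $(b^k,v^k)\to(\bar b,\bar v)$ with the same rate, where $\bar b$ solves $(\mathcal D)$ and $\bar v\in D\bar b$. If $A$ is injective, $(u^k)$ converges with that rate to a solution of $(\mathcal P)$.*

*Proof.* The claims about starting points near $\hat x$ follow from $\eta\|v^k-\hat v\|\le\|x^k-\hat x\|\le\|x^0-\hat x\|$. The last paragraph of the theorem is Proposition 2.2.

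Part (i). Take differences between the quantities belonging to $x^k$ and to $\hat x$. By (F4), $\mu\|\Delta v\|\le\|\Delta b\|$, so $\|\Delta x\|\le(1+\eta/\mu)\|\Delta b\|$. Therefore

$$
\langle\Delta b,\Delta v\rangle\ge\beta\|\Delta b\|^2\ge\frac{\beta\mu^2}{(\mu+\eta)^2}\|\Delta x\|^2,
$$

and (2.4) gives $\|\Delta Tx\|\le K\|\Delta x\|$. $\triangle$

Part (ii). Let $z$ be a fixed point nearest to $x^k$, and let $d_k:=\|x^k-z\|$. By (1.1),

$$
d_{k+1}^2\le\|x^{k+1}-z\|^2\le d_k^2-\|x^k-Tx^k\|^2\le(1-\kappa)d_k^2.
$$

Since $x^k\in N(\bar x)$, we have $\|\bar x-z\|\le d_k$. Hence $\|x^k-\bar x\|\le2d_k\le2(1-\kappa)^{k/2}d_0$. The limit lies in $W$ because $W$ is closed. $\square$

**Remark 2.4** (on the neighborhoods). The statement in [1] centers the neighborhood in (i) at $\hat x$ and leaves the localization of $x^0$ in (ii) implicit. Both points have to be read as above.

To see this, take $U=V=\mathbb R$, $A=\eta=1$, $J(u)=-10u$ and $H(v)=10v+\max\{v,0\}^4$. Then $\operatorname{Fix}T=(-\infty,10]$. From $(v^0,b^0,x^0)=(1,14,15)$ the iterates satisfy $v^{k+1}+4(v^{k+1})^3=v^k$, so convergence is sublinear. Yet $H$ is strongly convex with Lipschitz derivative on $(\frac12,20)$, which contains $v^0,b^0,x^0$ and the fixed point $10$. Moreover, the inequality in (ii) holds trivially near the fixed point $0$.

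We turn to piecewise linear-quadratic objectives. The following lemma is weaker than the polyhedrality theorem [16, Proposition 12.30], but it is all that Theorem 1.4 requires. As in the classical argument, we sort points by their active constraints. Because only convexity is needed, infinitely many linear inequalities do no harm.

**Lemma 2.5** (piecewise convexity of the subdifferential). *If $f$ is proper, lsc, convex and piecewise linear-quadratic, then $\operatorname{gph}\partial f$ is piecewise convex.*

*Proof.* Choose affine functions $\ell_1,\dots,\ell_m$ such that each $P_i$ in Definition 1.1 is described by some of the inequalities $\ell_j\le0$. The signs of $\ell_1(u),\dots,\ell_m(u)$, taken in $\{-,0,+\}$, determine which $P_i$ contain $u$. They partition $\operatorname{dom}f$ into finitely many convex cells.

Fix a cell $C$ and a direction $d$. For $u\in C$ and small $s>0$, the sign of $\ell_j(u+sd)$ is that of $\ell_j(u)$ if this is nonzero, and that of $\langle\nabla\ell_j,d\rangle$ otherwise. These signs do not depend on $u\in C$, so one of two cases occurs.

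- For every $u\in C$, the point $u+sd$ lies outside $\operatorname{dom}f$ for small $s>0$. Then $f'(u;d)=+\infty$ on $C$.
- There is one index $i$ such that, for every $u\in C$, the point $u+sd$ lies in $P_i$ for small $s>0$, and hence also for $s=0$. Then $f'(u;d)=\langle\nabla q_i(u),d\rangle$ on $C$.

On $C$, each condition $\langle g,d\rangle\le f'(u;d)$ is thus either void or an affine inequality in $(u,g)$. By (F3), the set $\{(u,g)\mid u\in C,\ g\in\partial f(u)\}$ is convex. $\square$

**Proposition 2.6** (piecewise convexity of the Douglas–Rachford operator). *If $J$ and $H$ are piecewise linear-quadratic, then $\operatorname{gph}T$ is piecewise convex.*

*Proof.* The set $\Gamma$ is the intersection of a subspace with linear preimages of $\operatorname{gph}\partial H$ and $\operatorname{gph}\partial J$. By (2.3), $\operatorname{gph}T$ is a linear image of $\Gamma$. Now apply Lemma 2.5. $\square$

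Part (i) of the next theorem is [1, Theorem 2.7], with a ball of any radius as the neighborhood. Part (ii) drops the hypothesis on the fixed points.

**Theorem 2.7** (linear convergence II). *Let $J$ and $H$ be proper, lsc, convex and piecewise linear-quadratic, let $A$ be any linear mapping, and assume (A1).*

*(i) Let $W$ be an affine subspace with $T(W)\subset W$ and $\operatorname{Fix}T\cap W=\{\bar x\}$, and let $\mathcal O=\bar x+R\mathbb B$ with $R>0$. Then $\operatorname{Id}-T$ is strongly metrically subregular at $\bar x$ for $0$ relative to $W$: for some $c\ge1$,*

$$
\|x-\bar x\|\le c\,\|x-Tx\|\qquad\forall x\in\mathcal O\cap W.
$$

*For any such $c$ and any $x^0\in\mathcal O\cap W$, the sequence $(x^k)$ converges Q-linearly to $\bar x$ with rate $\sqrt{1-\kappa}$, where $\kappa=c^{-2}$.*

*(ii) For every $x^0\in V$, the sequence $(x^k)$ converges Q-linearly to a point $\bar x\in\operatorname{Fix}T$.*

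*In both cases $\bar b=\mathcal J_{\eta D}\bar x$ solves $(\mathcal D)$, and $(b^k,v^k,Au^k)\to(\bar b,\bar v,\bar v)$ linearly with the same rate, where $\bar v=(\bar x-\bar b)/\eta$. If $A$ is injective, $(u^k)$ converges with that rate to a solution of $(\mathcal P)$.*

*Proof.* By Propositions 2.1 and 2.6, $T$ is continuous and quasi-firmly nonexpansive, and its graph is piecewise convex. An affine subspace through $\bar x$ is closed and satisfies (1.2), so Theorem 1.4 with $S=W$ gives the constant $c$. By (1.1) the iterates remain in $\mathcal O\cap W$, and (1.5) gives the rate. This proves (i). Part (ii) is Corollary 1.5, and the remaining statements are Proposition 2.2. $\square$

**Remark 2.8** (on injectivity). Injectivity of $A$ is assumed in the abstract and in Theorem 2.3 of [1], but is not repeated in Theorem 2.7 there. It is needed for the assertion about $(u^k)$, and only for that. For $U=V=\mathbb R$, $A=0$, $J=0$ and $H(v)=v^2/2$, one has $\operatorname{Fix}T=\{0\}$, while (2.1a) allows $u^k=(-1)^k$.

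For general $A$ it remains true that every cluster point $u$ of $(u^k)$ solves $(\mathcal P)$. Indeed, $\Gamma$ is closed, so $(u,\bar v,\bar b,\bar b)\in\Gamma$, and the proof of Proposition 2.2 applies to $u$.

## 3 Concluding remarks

Beyond the standard convergence theory in Lemma 1.3 and Propositions 2.1 and 2.2, the piecewise linear-quadratic theorem of [1] needs only two short arguments, Lemma 2.5 and Theorem 1.4. The quadratic structure enters the rate at a single point: the gradients $\nabla q_i$ are affine. Uniqueness of the fixed point can be dropped by replacing $W$ with $N(\bar x)$.

The constant $c$ comes from compactness and depends on $\bar x$ and $R$. We obtain no formula for it in terms of the problem data, and neither does [1]. For such estimates one needs the finer analysis through Hoffman constants in [13, 17].

## Appendix

*Solvability of (2.1a) when $J$ is piecewise linear-quadratic.* This is needed only when $A$ is not injective. Let $b^*$ solve the inclusion in (A1). Then $J^*(-A^Tb^*)$ is finite and

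$$
J(u)\ge-\langle b^*,Au\rangle-J^*(-A^Tb^*)\qquad\forall u\in U.
$$

So the objective in (2.1a) is bounded below by a coercive quadratic function of $Au$, and hence by a constant. It is also convex, and it is quadratic on each of the finitely many pieces of $\operatorname{dom}J$. It therefore suffices to prove the convex case of the theorem of Frank and Wolfe [6]:

*A polynomial $q$ of degree at most two that is convex and bounded below on a nonempty polyhedron $P$ attains its infimum on $P$.*

We use induction on $\dim P$. The polynomial is convex on the affine hull $L$ of $P$. If some minimizer of $q$ on $L$ lies in $P$, we are done; this covers $\dim P=0$.

Otherwise, from any point of $P$ we can move along a line in $L$, without increasing $q$, until we leave $P$. If $q$ has a minimizer on $L$, move toward it. If it has none, there is a direction along which $q$ is affine and strictly decreasing, and a ray in that direction must leave $P$ because $q$ is bounded below there.

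The last point of $P$ on this path lies in a proper face. Thus the infimum over $P$ equals the infimum over its finitely many proper faces, where it is attained by the induction hypothesis. $\square$
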